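\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\usepackage{algorithmicx,algorithm}

\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tT}{\widetilde\Theta}

\begin{document}
\title{Accelerated global convergence to index-1 saddle points without eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saddle dynamics locates an index-1 saddle point by reflecting the force along a computed eigenvector, and its discrete convergence rates are local. We consider energies with an $L$-Lipschitz gradient that are $\mu$-strongly concave along an \emph{unknown} direction and $\mu$-strongly convex on the orthogonal hyperplanes. We prove that the saddle point can be computed from any initial point, to relative accuracy $\varepsilon$, with $O(\sqrt\kappa\,\log^{13}(2\kappa)\log(2\kappa/\varepsilon))$ evaluations of the energy and its gradient, where $\kappa=L/\mu$. The method is deterministic and computes no eigenvectors. The bound involves neither the dimension nor any regularity of the Hessian. It improves the available global bound $O(\kappa^2\log(1/\varepsilon))$ on this class and is optimal up to logarithmic factors.
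\end{abstract}

\begin{keywords}
saddle dynamics, transition state, acceleration, global convergence, oracle complexity
\end{keywords}

\begin{AMS}
37N30, 65K05, 90C47, 90C60
\end{AMS}

\section{Introduction}
The transition states of chemical reactions and phase transformations are index-1 saddle points of an energy $E$. They are harder to compute than minimizers because the direction in which the energy must be maximized, the reaction coordinate, is not given. The dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ} and the high-index saddle dynamics \cite{YZZ} substitute for it the lowest unit eigenvector $v^{(n)}$ of $\nabla^2E(x^{(n)})$, which leads to the scheme
\begin{equation}\label{sd}
x^{(n+1)}=x^{(n)}-\beta\big(I-2v^{(n)}{v^{(n)}}^\top\big)\nabla E(x^{(n)}).
\end{equation}
Luo, Zheng, Cheng and Zhang \cite{LZCZ} analyzed (\ref{sd}) and its index-$k$ version when the Hessian is $M$-Lipschitz and its eigenvalues have moduli in $[\mu,L]$. With $\kappa=L/\mu$, they obtained the convergence factor $1-2/(\kappa+3)$ for initial points within $2\mu/M$ of the saddle point. They also quantified the loss caused by inexact eigenvectors, and raised the problem of acceleration.

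Later work has treated speed and globality separately. Momentum lowers the local iteration count to order $\sqrt\kappa\log(1/\varepsilon)$, provided accurate eigenvectors are supplied \cite{LZZ}. Away from the saddle point, eigenvector-following dynamics may cycle \cite{LO}. Su, Zhang and Zhao \cite{SZZ,SZZ2} recently obtained global, eigenvector-free methods for all energies whose Hessian eigenvalues have moduli in $[\mu,L]$, at the cost of $O(\kappa^2\log(1/\varepsilon))$ gradients. For a convex--concave energy with a \emph{known} scalar concave variable, the order $\sqrt\kappa$ follows, up to logarithms, from bisection in that variable and Nesterov's method \cite{Nes} in the others; see \cite{FG} for recent results on low-dimensional blocks.

We show that the same order is attainable when the concave direction is unknown. Under Assumption \ref{asm} below, Theorem \ref{main} bounds the total number of evaluations of $(E,\nabla E)$ by
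\[
O\big(\sqrt\kappa\,\log^{13}(2\kappa)\,\log(2\kappa/\varepsilon)\big)
\]
for every initial point and every dimension. Up to logarithms, such a transition state therefore costs no more than the minimizer of a strongly convex function. The result concerns index one, and its class of energies is smaller than that of \cite{SZZ}.

The method maintains two points in different components of the region below the saddle energy, as in the level set method of Lewis and Pang \cite{LP}. It shortens this pair by a bisection, in the spirit of \cite{BT}. The main new observation is that both ingredients of the bisection are descent problems: lowering an intermediate point, and deciding which component contains it. Each has an \emph{affine} descent field. These fields involve the unknown direction, but an accelerated routine can exploit them without knowing them. The routine keeps a running sum of gradients short by line searches. This idea comes from \cite{NY}, and related devices appear in \cite{CMO,HSS}. The initialization either converges or detects nonconvexity, as in \cite{CDHS}.

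Section 2 gives the assumption and the descent routine, and Section 3 contains three auxiliary lemmas. Section 4 shows how to halve the distance to the saddle point. Section 5 constructs the first pair and proves the main theorem. Section 6 gives a lower bound and a divergence example for (\ref{sd}), and Section 7 lists open questions.

\section{Preliminaries}

\subsection{Notations and assumptions}
We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. An \emph{evaluation} returns $E(x)$ and $\nabla E(x)$ at one point. Arithmetic is exact and is not counted.

\begin{assumption}\label{asm}
The energy $E\in C^1(\mathbb R^d)$ has an $L$-Lipschitz gradient, and there is a unit vector $e$ such that
\begin{enumerate}
\item[(i)] $E$ is $\mu$-strongly convex on every hyperplane orthogonal to $e$;
\item[(ii)] $E$ is $\mu$-strongly concave on every line parallel to $e$.
\end{enumerate}
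The constants $0<\mu\le L$ are known. The vector $e$ is not.
\end{assumption}

The field $(I-2ee^\top)\nabla E$ is then strongly monotone, so $E$ has exactly one critical point $x^*$. Set
\[
E^*=E(x^*),\qquad P=I-ee^\top,\qquad y(x)=\ip{e}{x-x^*}.
\]
A point $x$ is \emph{low} if $E(x)<E^*$. By Lemma \ref{geom} below, a low point has $y(x)\neq0$, and we call the sign of $y(x)$ its \emph{side}. These objects are used only in the analysis.

\begin{remark}
If $E\in C^2$, then its Hessian has one eigenvalue in $[-L,-\mu]$ and the others in $[\mu,L]$ at every point. This is the spectral condition of \cite{LZCZ} with $k=1$. The lowest eigenvector may vary arbitrarily fast and may make an angle close to $\pi/4$ with $e$, so computing it does not reveal $e$.
\end{remark}

In Sections 2--5 we divide $E$ by $L$, so that $L=1$ and $\mu=1/\kappa$. Then $\|\nabla E(x)\|\le\|x-x^*\|$, $|E(x)-E^*|\le\frac12\|x-x^*\|^2$, and
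\begin{equation}\label{seg}
E\le\max\{E(a),E(b)\}+\tfrac18\|a-b\|^2\quad\text{on the segment }[a,b].
\end{equation}
Let $\Gamma=\lceil C_0\log(2\kappa)\rceil$. In estimates involving $\Gamma$, the constants in $O(\cdot)$ are universal and independent of $C_0$. We fix $C_0$ as a universal constant so large that $\log(2\kappa\Gamma)\le\Gamma/100$ and that the finitely many terms $O(\Gamma^{-1/2})$ below are as small as required.

\subsection{The descent routine}
Let $\Theta$ be a differentiable function on a Euclidean space such that
\begin{equation}\label{upper}
\Theta(w')\le\Theta(w)+\ip{\nabla\Theta(w)}{w'-w}+\tfrac\Lambda2\|w'-w\|^2\quad\text{for all }w,w'.
\end{equation}
For a slope $\alpha>0$ and a radius $r>0$, put
\[
T=\Big\lfloor\sqrt{r\Lambda/(2\alpha)}\Big\rfloor,\qquad \rho=\frac{\alpha T}{\Lambda},\qquad\tau=\frac{\alpha^2}{\Lambda},\qquad\delta=\frac{\tau T^2}{8}.
\]
We require $T\ge24$ and $\alpha r\le1$. These conditions give
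\begin{equation}\label{par}
\rho\le\Lambda^{-1/2},\qquad 3\tau T\le\delta,\qquad \alpha r/20\le\delta\le\alpha r/16.
\end{equation}
The routine uses fixed approximations $\tT$ and $G$ with $|\tT-\Theta|\le\tau$ and $\|G-\nabla\Theta\|\le\alpha$.

\begin{algorithm}[H]
\caption{One round of descent on $\Theta$ from $w$}\label{alg1}
\begin{algorithmic}
\State $w_0=w$, $q=0$.
\For{$n=0,1,\dots,T-1$}
\State If $q\ne0$, put $\nu=-q/\|q\|$ and call $t$ \emph{good} if $\tT(w_n+t\nu)\le\tT(w_n)-\alpha t$.
\If{$q\neq0$ and $\rho$ is good}
\State $w_{n+1}=w_n+\rho\nu$ \quad(a \emph{long step}).
\Else
\State If $q=0$, put $v=w_n$. Otherwise bisect $[0,\rho]$, keeping the left end $t$ good
\State \quad and the right end not good, until the length is at most $2\alpha/\Lambda$,
\State \quad and put $v=w_n+t\nu$.
\State $g=G(v)$, $\ q\leftarrow q+g$, $\ w_{n+1}=v-g/\max\{\Lambda,\sqrt\Lambda\|g\|\}$.
\EndIf
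\If{$\tT(w_{n+1})\le\tT(w)-\delta$} \Return $w_{n+1}$ \quad(\emph{success}).
\EndIf
\EndFor
\State \Return \emph{stall}.
\end{algorithmic}
\end{algorithm}

A round calls $\tT$ and $G$ at most $O(T\log T)$ times. The points $w_n$ and $v$, in their order of appearance, are the \emph{accepted points}. A \emph{run} is a sequence of rounds, each started at the output of the previous one. It ends when a round stalls or when an accepted point meets a prescribed stopping rule.

\section{Auxiliary lemmas}
The first lemma provides the affine descent fields.

\begin{lemma}\label{geom}
For $x\in\mathbb R^d$, $z=x-x^*$ and $y=y(x)$,
\begin{align}
\ip{\nabla E(x)}{Pz}&\ge E(x)-E^*+\tfrac\mu2\|z\|^2,\label{ga}\\
-y\ip{\nabla E(x)}{e}&\ge E^*-E(x)+\tfrac\mu2\|z\|^2,\label{gb}\\
E(x)&\ge E^*-|y|\,\|z\|.\label{gc}
\end{align}
In particular, $\|z\|\le\kappa\|\nabla E(x)\|$.
\end{lemma}

\begin{proof}
Convexity on the hyperplane through $x$ and concavity on the line through $x^*$ give
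\[
E(x)-\ip{\nabla E(x)}{Pz}+\tfrac\mu2\|Pz\|^2\le E(x^*+ye)\le E^*-\tfrac\mu2y^2.
\]
Exchanging the roles of the two points gives
\[
E^*+\tfrac\mu2\|Pz\|^2\le E(x^*+Pz)\le E(x)-y\ip{\nabla E(x)}{e}-\tfrac\mu2y^2.
\]
These are (\ref{ga}) and (\ref{gb}), and their sum yields the last claim. Finally, (\ref{gc}) holds because $E(x^*+Pz)\ge E^*$ and $\|\nabla E\|\le\|z\|$ between $x^*+Pz$ and $x$.
\end{proof}

The next lemma says that a stall rules out all Lipschitz descent fields of sufficient slope at once. No convexity of $\Theta$ is needed.

\begin{lemma}\label{round}
Algorithm \ref{alg1} has the following properties.
\begin{enumerate}
\item[(a)] Consecutive accepted points are at most $\Lambda^{-1/2}$ apart, and those of one round lie within $r+\Lambda^{-1/2}$ of its starting point. At every accepted point of a run, $\Theta$ exceeds its initial value by at most $\alpha r$.
\item[(b)] If the round from $w$ stalls, its accepted points $v$ satisfy $\|v-w\|\le r$ and $|\Theta(v)-\Theta(w)|\le\alpha r$. Moreover, for every $1$-Lipschitz vector field $u$, one of them satisfies
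\begin{equation}\label{cert}
\ip{\nabla\Theta(v)}{u(v)}\le10\alpha\big(\|u(w)\|+2r\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The step lengths are at most $\Lambda^{-1/2}$ by construction and (\ref{par}). A long step lowers $\tT$ by at least $\alpha\rho=\tau T$. In any other iteration $\tT(v)\le\tT(w_n)$. If $\|g\|\le\sqrt\Lambda$, then (\ref{upper}) gives
\begin{equation}\label{gstep}
\tT(w_{n+1})\le\tT(v)-\frac{\|g\|^2}{2\Lambda}+\frac{\alpha\|g\|}{\Lambda}+2\tau\le\tT(v)-\frac{\|g\|^2}{4\Lambda}+3\tau.
\end{equation}
If $\|g\|>\sqrt\Lambda$, it gives $\tT(w_{n+1})\le\tT(v)-\frac12+\sqrt\tau+2\tau$. Since $3\tau T\le\delta\le\frac1{16}$ and $\tau\le\frac1{1152}$, such a step ends the round with success. Thus $\tT\le\tT(w)+\delta$ at all accepted points of the round. The values of $\tT$ at the starting points of successive rounds decrease, and $\delta+2\tau\le\alpha r$. This proves the last claim in (a).

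Consider the iterations that do not end in success. Let $N'$ of them be long steps, and let $(v_i,g_i)$, $1\le i\le N$, be the pairs $(v,g)$ of the others. Summing the decreases gives
\[
N'\tau T+\frac1{4\Lambda}\sum_i\|g_i\|^2\le\delta+3\tau T\le\frac{\tau T^2}4.
\]
Hence $N'\le T/4$ and $\sum_i\|g_i\|^2\le\alpha^2T^2$. Apart from a final successful gradient step, the path through the accepted points therefore has length at most
\[
T\rho+\Lambda^{-1}\sum_i\|g_i\|\le2\alpha T^2/\Lambda\le r.
\]
This completes (a). If the round stalls, (\ref{gstep}) also gives $\tT\ge\tT(w)-\delta-3\tau$ at its accepted points, and the first two claims in (b) follow.

It remains to prove (\ref{cert}). A bisection ends with an interval of length $l\in(\alpha/\Lambda,2\alpha/\Lambda]$ whose left end is good and whose right end is not. Consequently
\[
-3\alpha l\le-\alpha l-2\tau\le\Theta(v+l\nu)-\Theta(v)\le l\ip{\nabla\Theta(v)}{\nu}+\alpha l.
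\]
With $q_i=g_1+\dots+g_i$, this implies $\ip{g_i}{q_{i-1}}\le5\alpha\|q_{i-1}\|$. Therefore $\|q_i\|^2\le(\|q_{i-1}\|+5\alpha)^2+\|g_i\|^2$, and by induction
\[
\|q_i\|\le5\alpha i+\Big(\sum_{j\le i}\|g_j\|^2\Big)^{1/2}\le6\alpha T.
\]
Put $U=\|u(w)\|+r$, so that $\|u(v_i)\|\le U$. Summation by parts and the bound on the path length yield
\[
\sum_{i=1}^N\ip{g_i}{u(v_i)}=\ip{q_N}{u(v_N)}-\sum_{i<N}\ip{q_i}{u(v_{i+1})-u(v_i)}\le6\alpha T(U+r).
\]
Replacing $g_i$ by $\nabla\Theta(v_i)$ adds at most $\alpha TU$. In a stalled round $N\ge3T/4$, so some term is at most $\frac43\alpha(7U+6r)$. This gives (\ref{cert}).
\end{proof}

We also need a barrier that prevents a point from changing sides. Its curvature must stay bounded even where $\nabla E$ is large, so we use a Moreau envelope. For a level $\ell\in\mathbb R$, define
\[
F_p(x)=(E(x)-\ell)_++\|x-p\|^2,\qquad B(p)=\min_xF_p(x).
\]
The function $F_p$ is the maximum of two $1$-strongly convex functions. Let $\hat p$ be its minimizer. Given $h>0$, we call $x$ a \emph{foot} of $p$ if $F_p(x)\le h$. A foot satisfies $E(x)\le\ell+h$ and $\|x-p\|\le\sqrt h$.

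\begin{lemma}\label{barrier}
The barrier $B$ has the following properties.
\begin{enumerate}
\item[(a)] $\nabla B(p)=2(p-\hat p)$, and $B$ satisfies (\ref{upper}) with constant $2$.
\item[(b)] For $\xi>0$, a point $x$ with $F_p(x)\le B(p)+\xi$ and $\|x-\hat p\|^2\le2\xi$ can be computed with $O(\log(2+\|\nabla E(p)\|^2/\xi))$ evaluations.
\item[(c)] If $\ell+3h\le E^*$ and $\|p-p'\|\le\sqrt h$, then all feet of $p$ and $p'$ are low and lie on the same side.
\item[(d)] If $\ell-E^*+\frac\mu2\|\hat p-x^*\|^2\ge0$, then $\ip{\nabla B(p)}{P(p-x^*)}\ge0$.
\item[(e)] If $\hat p$ is low with side $\sigma$, and $t\ge0$ satisfies $E^*-\ell\le\frac\mu2t^2$, then
\[
\ip{\nabla B(p)}{P(p-x^*)-t\sigma e}\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient formula follows from Danskin's theorem, and (\ref{upper}) follows from $B(p')\le F_{p'}(\hat p)$.

(b) Start at $x_0=p$ and let $x_{n+1}$ minimize the explicit convex function
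\[
\big(E(x_n)+\ip{\nabla E(x_n)}{x-x_n}-\ell\big)_++\tfrac12\|x-x_n\|^2+\|x-p\|^2.
\]
This function lies between $F_p(x)$ and $F_p(x)+\|x-x_n\|^2$. Let $\xi_n=F_p(x_n)-B(p)$. Strong convexity gives $\|x_n-\hat p\|^2\le2\xi_n$ and $\xi_0\le\frac12\|\nabla E(p)\|^2$. Testing with $x=x_n+\frac14(\hat p-x_n)$ gives $\xi_{n+1}\le\frac78\xi_n$.

(c) Any two of these feet are at most $3\sqrt h$ apart. By (\ref{seg}), $E\le\ell+\frac{17}8h<E^*$ between them. By (\ref{gc}), $y$ does not vanish there.

(d), (e) Optimality of $\hat p$ gives $\nabla B(p)=\omega\nabla E(\hat p)$ with $\omega\in[0,1]$, and $\omega=0$ unless $E(\hat p)\ge\ell$. We may thus assume $E(\hat p)\ge\ell$. Since $\ip{\nabla B(p)}{P(p-\hat p)}\ge0$, part (d) follows from (\ref{ga}). For (e), inequalities (\ref{ga}) and (\ref{gb}) bound the inner product from below by
\[
\omega\Big[\Big(1-\frac{t}{|y(\hat p)|}\Big)\big(E(\hat p)-E^*\big)+\frac\mu2\|\hat p-x^*\|^2\Big].
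\]
If $|y(\hat p)|\le t$, both terms are nonnegative. Otherwise their sum is at least $\ell-E^*+\frac\mu2t^2\ge0$.
\end{proof}

\section{Contraction of a bracket}
For a length $D>0$, set
\[
\theta=\frac D{\Gamma^2},\qquad H=\mu\theta^2,\qquad\eta=\frac H{64},\qquad h=\frac H{\Gamma^2}.
\]
A \emph{bracket of size $D$} is a triple $(a,b,c)$ in which $a$ and $b$ are on opposite sides and
\begin{equation}\label{bracket}
\|a-x^*\|,\|b-x^*\|\le D,\qquad E(a),E(b)\le E^*-16\eta,\qquad|c-E^*|\le8\eta.
\end{equation}
We fix such a bracket and construct one of size $D/2$.

\subsection{The bisection scheme}
The scheme updates the pair $(a,b)$ and a level $\ell\ge\max\{E(a),E(b)\}$. Let $\bar x$ be the initial value of $a$. For the current $a,b,\ell$, put $s=\|a-b\|$ and
\[
Q(p)=\frac{(\|p-\bar x\|-\|a-\bar x\|)_+^2}{\Gamma^2D^2},\qquad K(p_1,p_2)=\frac{\Gamma^2}h\big(B(p_1)+B(p_2)\big)+Q(p_1).
\]
Let $\phi(t)=\log(1+t)$ for $t\ge0$ and $\phi(t)=t$ for $t<0$. The first objective lowers two probes $m_1,m_2$, which are tied to the segment $[p_1,p_2]$:
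\[
\Theta_1(p_1,p_2,m_1,m_2)=\sum_{i=1}^2\phi\Big(\frac{E(m_i)-\ell}H\Big)+\frac{10\Gamma\|p_1-p_2\|^2+\Gamma^2(\|f_1\|^2+\|f_2\|^2)}{s^2}+K(p_1,p_2),
\]
where $f_1=m_1-\frac13(2p_1+p_2)$ and $f_2=m_2-\frac13(p_1+2p_2)$. Two probes are used because one of them might come to rest at $x^*$. The second objective tries to merge two points:
\[
\Theta_2(p_1,p_2)=\phi\big(\|p_1-p_2\|^2/h\big)+K(p_1,p_2).
\]
All runs in this section use
\[
\Lambda=\frac{3\Gamma^2}h,\qquad\alpha=\frac1{\Gamma^3D},\qquad r=\frac D{100}.
\]
For $s\ge100\sqrt h$, both objectives satisfy (\ref{upper}). Indeed, the barriers contribute the constant $2\Gamma^2/h$, the quadratic term at most $(40\Gamma+7\Gamma^2)/s^2$, and $Q$ at most $2/(\Gamma D)^2$. Since $\phi$ is concave with $0<\phi'\le1$, the terms containing $\phi$ contribute at most $4/h$.

We evaluate $B$ by Lemma \ref{barrier}(b), with a tolerance $\xi\le h/2$ small enough to meet the accuracy requirements of Algorithm \ref{alg1}. A tolerance $\xi=D^2(\kappa\Gamma)^{-O(1)}$ suffices. When $B(p)\le h/2$, the resulting point is a foot of $p$, which we call the \emph{computed foot}.

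\begin{algorithm}[H]
\caption{Bisection of the pair $(a,b)$ from the level $\ell$}\label{alg2}
While $s=\|a-b\|>100\sqrt h$, repeat the following steps.
\begin{enumerate}
\item Start a run on $\Theta_1$ at $(a,b,\frac{2a+b}3,\frac{a+2b}3)$. Stop at the first accepted point where some probe has $E(m_i)\le\ell$, and call this probe $m$. If a round stalls first, {\bf return} the computed feet of $p_1,p_2$ at the start of that round.
\item Replace $a,b$ by the computed feet of $p_1,p_2$ at the accepted point preceding the stopping point. If there is no such point, keep $a,b$. Replace $\ell$ by $\ell+h$.
\item Start a run on $\Theta_2$ at $(a,m)$, with the stopping rule $\|p_1-p_2\|\le\sqrt h$. If the rule is met, set $a\leftarrow m$. If a round stalls, set $b\leftarrow m$. The points of this run are discarded.
\end{enumerate}
When the loop ends, {\bf return} \emph{pass}.
\end{algorithm}

We first record estimates that hold at every level. An accepted point is \emph{regular} unless it is the stopping point of Step 1.

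\begin{lemma}\label{apriori}
For any initial $\ell\ge\max\{E(a),E(b)\}$, Algorithm \ref{alg2} executes its loop at most $\Gamma$ times and uses $O(\Gamma^{13}\sqrt\kappa)$ evaluations, all within $O(\Gamma^{5/2}D)$ of $x^*$. We always have $s\le2D$. At regular points, $B(p_1),B(p_2)\le h/2$ and
\begin{align}
&\|p_1-p_2\|\le1.1s,\quad\|f_i\|\le4s\Gamma^{-1/2}&&\text{in Step 1},\label{ap1}\\
&\|p_1-p_2\|\le4D&&\text{in Step 3},\label{ap2}\\
&\ip{\nabla Q(p_1)}{P(p_1-x^*)+te}\ge-O(\Gamma^{-1/2})&&\text{for }|t|\le5D.\label{ap3}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $s\le2D$ and $E(a),E(b)\le\ell$ at the start of an execution of the loop. Then $K(a,b)=0$. By (\ref{seg}), each probe term is initially at most $\log(1+\kappa\Gamma^4)\le\Gamma/2$. At regular points all terms of $\Theta_1$ are nonnegative, and their sum is at most $11\Gamma+1$ by Lemma \ref{round}(a). This gives (\ref{ap1}), $B\le h/2$ and $Q\le12\Gamma$.

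The last step of the run has length at most $\sqrt h$. After Step 2 we therefore have $E(a),E(b),E(m)\le\ell$ and
\[
\|a-m\|,\|b-m\|\le\tfrac23(1.1s)+4s\Gamma^{-1/2}+2\sqrt h\le0.8s.
\]
In Step 3 all terms of $\Theta_2$ are nonnegative, and their sum is at most $\log(1+4D^2/h)+1\le\Gamma$. This gives (\ref{ap2}) and the same bounds on $B$ and $Q$. The hypotheses thus persist, and $s$ shrinks by the factor $0.8$ in each execution. Since $D/\sqrt h=\Gamma^3\sqrt\kappa$, there are at most $\Gamma$ executions.

The bound on $Q$ shows that $\|a-\bar x\|$ grows by $O(\Gamma^{3/2}D)$ per execution, which gives the stated distance from $x^*$. Next, $\nabla Q(p_1)=\lambda(p_1-\bar x)$ with $0\le\lambda\le2/(\Gamma D)^2$, and $\|\nabla Q(p_1)\|\le2\sqrt{12\Gamma}/(\Gamma D)$. Together with
\[
\ip{p_1-\bar x}{P(p_1-x^*)}\ge-\tfrac14\|\bar x-x^*\|^2\ge-\tfrac14D^2,
\]
this proves (\ref{ap3}).

By (\ref{par}), a run has $O(\Gamma/(\alpha r))=O(\Gamma^4)$ rounds. A round has $T=O(\Gamma^{11/2}\sqrt\kappa)$ iterations. An iteration calls the objective $O(\Gamma)$ times, and each call takes $O(\Gamma)$ evaluations. There are at most $2\Gamma$ runs, and the cost follows.
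\end{proof}

\subsection{Single-step analysis}
Every field $u$ used below is affine, and its linear part is an orthogonal projection. By Lemma \ref{apriori}, it has norm $O(\Gamma^{5/2}D)$ at accepted points. For each such field, Lemma \ref{round}(b) shows that a stalled round contains a regular point where
\begin{equation}\label{stall}
\ip{\nabla\Theta_j}{u}\le O(\Gamma^{-1/2}).
\end{equation}
For $\Theta_1$ the basic field is
\[
u^0=\big(P(p_1-x^*),P(p_2-x^*),P(m_1-x^*),P(m_2-x^*)\big).
\]
The quadratic term of $\Theta_1$ contributes a nonnegative amount to $\ip{\nabla\Theta_1}{u^0}$, because $P$ is positive semidefinite. At a regular point $E(m_i)>\ell$, so by (\ref{ga}) the $i$th probe contributes at least
\begin{equation}\label{probe}
\frac{E(m_i)-E^*+\frac\mu2\|m_i-x^*\|^2}{E(m_i)-\ell+H}\ge\min\Big\{1,\ \frac{\ell-E^*+\frac\mu2\|m_i-x^*\|^2}H\Big\}.
\end{equation}

\begin{lemma}\label{high}
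If the initial level is at least $E^*+\eta$, then Algorithm \ref{alg2} returns \emph{pass}.
\end{lemma}

\begin{proof}
At each regular point of Step 1, each probe contributes at least $1/64$ to $\ip{\nabla\Theta_1}{u^0}$. The barriers contribute a nonnegative amount by Lemma \ref{barrier}(d), and $Q$ is controlled by (\ref{ap3}). This is incompatible with (\ref{stall}), so Step 1 never stalls.
\end{proof}

\begin{lemma}\label{low}
If the initial level $\ell_0$ lies in $[E^*-16\eta,E^*-\eta]$, then Algorithm \ref{alg2} returns two points on opposite sides. Both are within $D/2$ of $x^*$ and have energy at most $\ell_0+\eta$.
\end{lemma}

\begin{proof}
The level rises by at most $\Gamma h$, and $\eta=\Gamma^2h/64$. Hence, throughout the algorithm,
\begin{equation}\label{levels}
E^*-H/4\le\ell,\qquad\ell+1250h<\ell_0+\eta\le E^*.
\end{equation}
At regular points, $\hat p_1$ and $\hat p_2$ are feet of $p_1$ and $p_2$. At the start of a run, $p_1$ and $p_2$ are their own feet. Steps have length at most $\sqrt h$, so Lemma \ref{barrier}(c) shows that the feet of each $p_i$ keep their side during a run.

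\emph{Step 3 determines the side of $m$.} If its stopping rule is met, then $a$ and $m$ have the same side by Lemma \ref{barrier}(c). Conversely, suppose that both have side $\sigma$. Define $u=(u_1,u_2)$ by
\[
u_i=P(p_i-x^*)-t_i\sigma e,\qquad t_1=3D-\tfrac\sigma2\ip e{p_1-p_2},\quad t_2=3D+\tfrac\sigma2\ip e{p_1-p_2}.
\]
By (\ref{ap2}), $t_i\in[D,5D]$, so Lemma \ref{barrier}(e) and (\ref{ap3}) apply. Also $u_1-u_2=p_1-p_2$. Until the stopping rule is met, we therefore have
\[
\ip{\nabla\Theta_2}u\ge\frac{2\|p_1-p_2\|^2}{h+\|p_1-p_2\|^2}-O(\Gamma^{-1/2})\ge1-O(\Gamma^{-1/2}).
\]
By (\ref{stall}), no round stalls. It follows that $a$ and $b$ always remain on opposite sides.

\emph{The algorithm does not pass.} The segment $[a,b]$ meets the hyperplane $y=0$, where $E\ge E^*$. If $s\le100\sqrt h$, then (\ref{seg}) and (\ref{levels}) give $E<E^*$ on this segment, which is impossible. Thus some round of Step 1 stalls. Let $w=(p_1,p_2,m_1,m_2)$ be its starting point. All its accepted points are within $D/100$ of $w$.

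\emph{The stalled pair is short.} Suppose that $\|p_1-p_2\|\ge D/10$ at $w$. Then $s\ge D/11$ by (\ref{ap1}). Let $\sigma$ be the side of $a$, and use the field
\[
u=u^0+(-\theta\sigma e,\ \theta\sigma e,\ 0,\ 0).
\]
Since $E^*-\ell\le H/4\le\frac\mu2\theta^2$, both barriers contribute a nonnegative amount by Lemma \ref{barrier}(e). By (\ref{ap1}), the quadratic term contributes at least $-O(\Gamma^{3/2}\theta/s)=-O(\Gamma^{-1/2})$. At each accepted point of the round,
\[
\|m_1-m_2\|\ge\frac D{30}-\frac{16D}{\sqrt\Gamma}-\frac{\sqrt2D}{100}\ge\frac D{60},
\]
so one probe is at least $D/120$ from $x^*$. By (\ref{probe}), this probe contributes at least $1$ and the other at least $-1/4$. With (\ref{ap3}) we obtain $\ip{\nabla\Theta_1}u\ge\frac34-O(\Gamma^{-1/2})$, contradicting (\ref{stall}).

\emph{The stalled pair is close to $x^*$.} We now know that $\|p_1-p_2\|<D/10$ at $w$. Suppose that one of these two points is at least $D/3$ from $x^*$. At every accepted point of the round, both probes and both $\hat p_i$ are then at least $D/5$ from $x^*$. Lemma \ref{barrier}(d), (\ref{probe}) and (\ref{ap3}) give $\ip{\nabla\Theta_1}{u^0}\ge2-O(\Gamma^{-1/2})$, again contradicting (\ref{stall}).

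The returned feet are therefore within $D/3+\sqrt h\le D/2$ of $x^*$. They lie on opposite sides and have energy at most $\ell+h\le\ell_0+\eta$.
\end{proof}

\begin{theorem}\label{single}
Under Assumption \ref{asm}, a bracket of size $D$ can be turned into a bracket of size $D/2$ with $O(\Gamma^{13}\sqrt\kappa)$ evaluations.
\end{theorem}

\begin{proof}
Apply Algorithm \ref{alg2} to the given pair at each level $c+j\eta$, $j=-8,\dots,9$. By (\ref{bracket}), all these levels are at least $E^*-16\eta$. The lowest is at most $E^*$, and the highest is at least $E^*+\eta$. Let $c'$ be the lowest level that passes. Lemmas \ref{high} and \ref{low} show that it exists and that
\[
E^*-\eta<c'<E^*+2\eta.
\]
Apply the algorithm once more to the given pair, at the level $c'-7\eta\in(E^*-8\eta,E^*-5\eta)$. By Lemma \ref{low}, it returns points $a',b'$ on opposite sides, within $D/2$ of $x^*$ and with energy at most $E^*-4\eta$. Halving $D$ divides $\eta$ by $4$, so $(a',b',c')$ is a bracket of size $D/2$.
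\end{proof}

\section{Global convergence rate}
It remains to start from an arbitrary point. We descend on $E$ itself. This either converges to $x^*$ or produces a low point, from which we construct a bracket.

\subsection{Construction of the first bracket}
For $\Delta>0$, a \emph{$\Delta$-round} is Algorithm \ref{alg1} with exact values and gradients and with
\[
\Theta=E/\Delta,\qquad\Lambda=1/\Delta,\qquad r=\sqrt{\kappa\Delta},\qquad\alpha=1/(2000r).
\]
Here $T=\lfloor\sqrt{1000\kappa}\rfloor$, so a $\Delta$-round costs $O(\Gamma\sqrt\kappa)$ evaluations. It moves the point by at most $2r$. If it succeeds, it lowers $E$ by at least $\Delta/40000$.

\begin{lemma}\label{sink}
Let $x\in\mathbb R^d$ and $\Delta>0$.
\begin{enumerate}
\item[(a)] If the $\Delta$-round from $x$ stalls, then $|E(x)-E^*|\le\Delta/40$ and $\|x-x^*\|\le2\sqrt{\kappa\Delta}$.
\item[(b)] If $E(x)\le E^*-\Delta$ and $\Delta'\ge\Delta$, then $O(\log(2\Delta'/\Delta))$ rounds produce a point $x'$ on the side of $x$ with $E(x')\le E^*-\Delta'$ and $\|x'-x\|=O(\sqrt{\kappa\Delta'})$.
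\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{round}(b) to the fields $P(\cdot-x^*)$ and $-ee^\top(\cdot-x^*)$. By (\ref{ga}) and (\ref{gb}), there are accepted points $v_\pm$ such that, with $t_\pm=\|v_\pm-x^*\|/r$,
\[
\pm\frac{E(v_\pm)-E^*}\Delta+\frac{t_\pm^2}2\le\frac{t_\pm+3}{200}.
\]
We have $(t+3)/200-t^2/2\le1/50$ for all $t$, and $|E(v_\pm)-E(x)|\le\Delta/2000$. This gives the first claim. Substituting it back gives $t_+\le1$, and the second claim follows from $\|v_+-x\|\le r$.

(b) By (a), the $\Delta$-round from $x$ succeeds. By Lemma \ref{round}(a) and (\ref{seg}), we have $E\le E(x)+\Delta/2000+\Delta/8<E^*$ along the path through its accepted points. The side is thus preserved. Replace $\Delta$ by $(1+1/40000)\Delta$ and repeat until $\Delta\ge\Delta'$. The bounds on the displacements form a geometric series.
\end{proof}

\begin{lemma}\label{init}
Let $x^{(0)}\in\mathbb R^d$, $g_0=\|\nabla E(x^{(0)})\|>0$ and $\varepsilon\in(0,1)$. With $O(\Gamma\sqrt\kappa\,(\Gamma+\log(1/\varepsilon)))$ evaluations one can compute either a point within $\varepsilon g_0$ of $x^*$, or a bracket of known size $D\le(\kappa\Gamma)^{O(1)}g_0$.
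\end{lemma}

\begin{proof}
\emph{Convergence or escape.} Start with $x=x^{(0)}$ and $\Delta=\kappa^2g_0^2$. Since $\|x^{(0)}-x^*\|\le\kappa g_0$, we have
\begin{equation}\label{inv}
E(x)\le E^*+\Delta,\qquad\|x-x^*\|\le3\sqrt{\kappa\Delta}.
\end{equation}
Perform $\Delta$-rounds from $x$ until one stalls or the energy has fallen by $2\Delta$. This takes $O(1)$ rounds. After a stall, replace $x$ by the starting point of that round, halve $\Delta$ and repeat. Lemma \ref{sink}(a) preserves (\ref{inv}). If $3\sqrt{\kappa\Delta}\le\varepsilon g_0$, return $x$. There are $O(\Gamma+\log(1/\varepsilon))$ halvings.

Otherwise we reach a pair $(x,\Delta)$ satisfying (\ref{inv}), together with a point of energy at most $E^*-\Delta$ within $O(\sqrt{\kappa\Delta})$ of $x^*$. Put $\Delta_1=\Gamma^2\kappa^2\Delta$ and $\Delta_2=\Gamma^2\kappa^2\Delta_1$. Lemma \ref{sink}(b) yields $x'$ with $E(x')\le E^*-\Delta_1$ and $S:=\|x'-x\|^2=O(\kappa\Delta_1)$.

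\emph{Opposite points for a tilted energy.} Define
\[
\chi(t)=E(x+t(x'-x))-(1-t)E(x)-tE(x').
\]
Then $\chi(0)=\chi(1)=0$, the derivative $\chi'$ is $S$-Lipschitz, and
\[
\chi'(0)=\ip{\nabla E(x)}{x'-x}+E(x)-E(x')\ge\Delta_1-O\big(\kappa\sqrt{\Delta\Delta_1}+\kappa\Delta\big)\ge\Delta_1/2.
\]
In particular $S\ge\Delta_1$. With $t_0=\Delta_1/(2S)$ and $\zeta=\Delta_1^2/(16S)$, we have $\chi(t_0)\ge2\zeta$.

We find an almost critical point of $\chi$ by maintaining $t,t'\in[0,1]$ with
\[
\chi(t)\ge2\zeta,\qquad\chi(t')\le\chi(t),\qquad\chi'(t)(t'-t)\ge0.
\]
Initially $t=t_0$, and $t'\in\{0,1\}$ is chosen by the sign of $\chi'(t_0)$. Let $t''$ be the midpoint of $t$ and $t'$. If $\chi(t'')\le\chi(t)$, it replaces $t'$. Otherwise it replaces $t$, and the new $t'$ is the old endpoint toward which $\chi'(t'')$ points. The interval always contains a zero of $\chi'$, so $|\chi'(t)|\le\zeta$ after $O(\log(S/\zeta))=O(\Gamma)$ steps.

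Set $m=x+t(x'-x)$ and $\bar E=E-\ip{\nabla E(m)}{\cdot}$. The energy $\bar E$ satisfies Assumption \ref{asm} with the same $e$, and its critical point is $m$. Moreover,
\[
\bar E(x)-\bar E(m)=-\chi(t)+t\chi'(t)\le-\zeta,\qquad\bar E(x')-\bar E(m)=-\chi(t)-(1-t)\chi'(t)\le-\zeta.
\]
Thus $x$ and $x'$ are low for $\bar E$. Since $m$ lies between them, they are on opposite sides for $\bar E$.

\emph{Removing the tilt.} Apply Lemma \ref{sink}(b) to $\bar E$, starting from $x$ and from $x'$. After $O(\Gamma)$ rounds we have points $a,b$ within $O(\sqrt{\kappa\Delta_2})$ of $x^*$ such that $\bar E(a),\bar E(b)\le\bar E(m)-\Delta_2$. The numbers $y(a)-y(m)$ and $y(b)-y(m)$ have opposite signs. Since $\|\nabla E(m)\|\le\|m-x^*\|=O(\sqrt{\kappa\Delta_1})$,
\[
E(a),E(b)\le E^*-\Delta_2+O\big(\kappa\sqrt{\Delta_1\Delta_2}+\kappa\Delta_1\big)\le E^*-\Delta_2/2.
\]
By (\ref{gc}), $|y(a)|$ and $|y(b)|$ are at least a universal positive multiple of $\sqrt{\Delta_2/\kappa}=\Gamma\sqrt{\kappa\Delta_1}$. They therefore exceed $|y(m)|$, so $a$ and $b$ are also on opposite sides for $E$.

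Finally, take $D=\sqrt{\Gamma\kappa\Delta_2}$ and $c=E(x)$. Then $\eta=\Delta_2/(64\Gamma^3)$ and $|c-E^*|=O(\kappa\Delta)=O(\Delta_2/\Gamma^4)$, so (\ref{bracket}) holds.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
There is a deterministic algorithm with the following property. Let $E$ satisfy Assumption \ref{asm}, and let $\kappa=L/\mu$. Given $\mu$, $L$, any $x^{(0)}\in\mathbb R^d$ and any $\varepsilon\in(0,1)$, the algorithm returns a point $x$ with
\[
\|x-x^*\|\le\varepsilon\|x^{(0)}-x^*\|,\qquad\|\nabla E(x)\|\le\varepsilon\|\nabla E(x^{(0)})\|
\]
after at most
\[
C\sqrt\kappa\,\log^{13}(2\kappa)\,\log(2\kappa/\varepsilon)
\]
evaluations of $E$ and $\nabla E$, where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Normalize $L=1$, and assume $g_0=\|\nabla E(x^{(0)})\|>0$, since otherwise $x^{(0)}=x^*$. Both inequalities follow from $\|x-x^*\|\le\varepsilon g_0$. Lemma \ref{init} gives either such a point or a bracket. In the second case, apply Theorem \ref{single} until the size of the bracket is at most $\varepsilon g_0$, and return one of its two points. This takes $O(\Gamma+\log(1/\varepsilon))$ applications, each with $O(\Gamma^{13}\sqrt\kappa)$ evaluations.
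\end{proof}

\section{Examples}
The following examples show that the order $\sqrt\kappa$ cannot be improved and that Assumption \ref{asm} does not make (\ref{sd}) globally convergent.

{\bf Example 1: Optimality.} Let
\[
E(x,t)=\tfrac12x^\top Ax-b^\top x-\tfrac\mu2t^2,\qquad\mu I\preceq A\preceq LI.
\]
Assumption \ref{asm} holds, and one evaluation can be simulated by one product with $A$. Finding the saddle point solves $Ax=b$. For large $\kappa$, small $\varepsilon$ and sufficiently large dimension, every deterministic method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ such products in the worst case to reach relative residual $\varepsilon$ \cite[Section 7.2]{NY}. A randomized counterpart is given in \cite[Theorem 1.3]{DEM}. Hence Theorem \ref{main} is optimal up to a power of $\log\kappa$.

{\bf Example 2: Divergence with exact eigenvectors.} Fix a step size $\beta>0$ and $x^{(0)}\in\mathbb R^2\setminus\{0\}$, and put
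\[
A_\pm=\begin{bmatrix}1/2&\pm1\\\pm1&-1/2\end{bmatrix},\qquad x^{(n+1)}=x^{(n)}-\frac{2\beta}{\sqrt5}A_-A_+x^{(n)}.
\]
The symmetric part of $A_-A_+$ is $-\frac34I$, so $\|x^{(n+1)}\|\ge(1+\frac{3\beta}{2\sqrt5})\|x^{(n)}\|$.

Choose a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Taking it to be a slowly varying function of $\log t$ makes $\sup_t(|t\psi'|+|t^2\psi''|)$ as small as we wish. The Hessian of $\Psi(x)=-2x_1x_2\psi(\|x\|)$ is then within $1/4$ of $\psi(\|x\|)(A_--A_+)$. Choose $\varrho>0$ so small that the closed balls of radius $\varrho$ about the $x^{(n)}$ are disjoint and omit the origin. Define
\[
E(x)=\tfrac12x^\top A_+x+\sum_{n\ge0}\varrho^2\Psi\big((x-x^{(n)})/\varrho\big).
\]
This smooth energy has a Lipschitz Hessian. It satisfies Assumption \ref{asm} with $e=(0,1)^\top$, $\mu=1/4$, $L=2$ and $x^*=0$. At $x^{(n)}$ its gradient is $A_+x^{(n)}$ and its Hessian is $A_-$, so the reflection in (\ref{sd}) equals $\frac2{\sqrt5}A_-$. The divergent sequence above is therefore exactly the sequence generated by (\ref{sd}).

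\section{Concluding remarks}
The local analysis in \cite{LZCZ} identifies the condition number and the accuracy of the eigenvectors as the quantities that govern saddle dynamics. Under Assumption \ref{asm}, only the first affects the complexity of finding the saddle point, and it enters through its square root up to logarithms.

Theorem \ref{main} is a complexity result. Its constants and logarithmic factors have not been optimized, and no claim is made about practical efficiency. Two extensions are not settled here. For index $k$ with $2\le k\le d-2$, the regions below and above the saddle energy are both connected, so the test of sides must be replaced by a different argument. For index one under the spectral condition of \cite{LZCZ,SZZ} alone, a fixed direction $e$ need not exist, and the affine fields of Lemma \ref{geom} are unavailable.

\end{document}
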